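# A MEAN VALUE PROOF OF THE MASTER THEOREM FOR LOCAL INTRINSIC DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local intrinsic dimension (LID) of a distribution can be read from the rate at which its noise-smoothed density changes as the noise is removed. The master theorem of Anonymous (2026) establishes this for a wide class of perturbations. It also shows that the Jacobian trace of the posterior mean, with a correction added, has the same limit. The original proof evaluates these limits through an Euler identity for homogeneous measures and a covariance formula for a limiting posterior. This note proves the whole theorem, under the same hypotheses, with neither ingredient. Once the density slope is known to converge, the mean value theorem forces its limit to be the dimension. The product rule then gives the statement about the posterior mean. Since homogeneity is never used, the argument also covers points where the mass of small balls is not comparable to any power of the radius.

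## 1 INTRODUCTION

A distribution $\mu$ on $\mathbb R^D$ has *local intrinsic dimension* $d$ at $x$ if
$$\log\mu(B(x,r))/\log r\longrightarrow d\qquad(r\downarrow0).$$
A generative model does not report the masses of balls, but it often gives access to the density $\rho_\varepsilon$ of the data under noise of width $\varepsilon$. At a regular point, this density has order $\varepsilon^{d-D}$. LIDL estimates the exponent by comparing several widths (Tempczyk et al., 2022), and FLIPD estimates it by differentiating at one width (Kamkari et al., 2024).

The derivative is harder to justify, because an asymptotic relation cannot in general be differentiated. Leung et al. (2025) handle Gaussian and uniform noise on smooth manifolds. Anonymous (2026), called *the source* below, handles general tangent measures and non-Gaussian perturbations that need not be additive. The Gaussian proof and the general proof follow the same plan: write the derivative as a ratio of integrals, pass to the limit, and compute that the limiting ratio is $d$. This raises a question: *is the computation needed at all?*

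It is not. The slope between the widths $\varepsilon$ and $2\varepsilon$ equals the derivative at some intermediate width. If the derivative has any limit, it must therefore be the limit of these two-width slopes, and the density asymptotic already determines that limit.

This note makes two contributions.

- **A short proof of the full master theorem.** The proof consists of one truncation, the mean value theorem and the product rule. Appendix A gives it in full, using only textbook calculus and integration.
- **Consequences by the same route.** The source's tangent-recovery corollary follows in a few more lines. The normalization $\varepsilon^d$ can also be replaced by any positive function of $\varepsilon$ (Appendix B).

## 2 The Master Theorem for Local Intrinsic Dimension

### 2.1 Density slope, response and correction

Fix a probability measure $\mu$ on $\mathbb R^D$ and a point $x$ in its support. For $0<\varepsilon<\varepsilon_0$, let $Q_\varepsilon(y\mid u)$ be the density of an observation $y$ given a clean point $u$. The observation density and the posterior mean are
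$$
\rho_\varepsilon(y)=\int Q_\varepsilon(y\mid u)\,\mu(\mathrm du),\qquad
b_\varepsilon(y)=\frac1{\rho_\varepsilon(y)}\int u\,Q_\varepsilon(y\mid u)\,\mu(\mathrm du).
$$
The theorem concerns the density readout, the response and the correction at $x$:
$$
\mathcal R^{\rm dens}_\varepsilon=D+\varepsilon\partial_\varepsilon\log\rho_\varepsilon(x),\qquad
\mathcal R^{\rm resp}_\varepsilon=\operatorname{tr}Jb_\varepsilon(x),\qquad
\mathcal R^{\rm corr}_\varepsilon=(b_\varepsilon(x)-x)^\top\nabla\log\rho_\varepsilon(x).
$$

### 2.2 Assumptions on the data and the perturbation

The hypotheses are those of Appendix A of the source, in shorter notation. Fix $d\ge0$, and for a function $f$ of $z\in\mathbb R^D$ write
$$
\langle f\rangle_\varepsilon=\varepsilon^{-d}\int f\Big(\frac{x-u}{\varepsilon}\Big)\,\mu(\mathrm du).\tag{1}
$$

**(A1) Tangent measure.** There is a nonzero locally finite measure $\nu$ such that $\langle f\rangle_\varepsilon\to\int f\,\mathrm d\nu$ as $\varepsilon\downarrow0$, for every continuous $f$ with compact support.

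Here $\nu$ is the source's reflected tangent measure $\check\nu_x$. The source also lists $d$-homogeneity of $\nu$ in (A1) and observes that it is automatic. That property plays no part below.

**(A2) Tails.** The profile $K\ge0$ is $C^1$, and with $W(z)=(1+\|z\|)\big(K(z)+\|\nabla K(z)\|\big)$,
$$
\tau(R):=\sup_{0<\varepsilon<\varepsilon_0}\big\langle W\,\mathbf 1_{\{\|z\|>R\}}\big\rangle_\varepsilon\xrightarrow[R\to\infty]{}0,
\qquad C:=\int K\,\mathrm d\nu\in(0,\infty).
$$

To compare $Q_\varepsilon$ with $K$, define the following functions of $z$. In each, the substitution $u=x-\varepsilon z$ is made after any differentiation.
$$
q_\varepsilon(z)=\varepsilon^DQ_\varepsilon(x\mid u),\qquad
s_\varepsilon(z)=\varepsilon\partial_\varepsilon\big[\varepsilon^DQ_\varepsilon(x\mid u)\big],\qquad
g_\varepsilon(z)=\varepsilon^{D+1}\nabla_yQ_\varepsilon(y\mid u)\big|_{y=x}.
$$

**Definition 2.1** (Class K; Definition A.1 of the source). The family $Q_\varepsilon$ is in *class K* at $x$ if both of the following hold.

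(i) For some profile $K$ satisfying (A2),
$$
\Big\langle(1+\|z\|)\big(|q_\varepsilon-K|+|s_\varepsilon+z^\top\nabla K|+\|g_\varepsilon-\nabla K\|\big)\Big\rangle_\varepsilon\longrightarrow0.\tag{2}
$$

(ii) The map $\varepsilon\mapsto Q_\varepsilon(x\mid u)$ is differentiable for $\mu$-almost every $u$. Locally uniformly in $\varepsilon$, its derivative is dominated by a $\mu$-integrable function.

**(A3) Observation derivatives.** The posterior first moment is finite. Both $\int Q_\varepsilon(y\mid u)\,\mu(\mathrm du)$ and $\int u\,Q_\varepsilon(y\mid u)\,\mu(\mathrm du)$ can be differentiated in $y$ at $x$ under the integral sign, with absolutely convergent integrals.

### 2.3 The theorem and two corollaries

**Theorem 2.2** (Master theorem; Theorem 2.2 of the source). *Assume (A1), and let $Q_\varepsilon$ be in class K at $x$. As $\varepsilon\downarrow0$,*
$$
\rho_\varepsilon(x)=\varepsilon^{d-D}\big(C+o(1)\big),\qquad \mathcal R^{\rm dens}_\varepsilon\longrightarrow d.\tag{3}
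$$
*If (A3) holds too, then $\mathcal R^{\rm resp}_\varepsilon$ and $\mathcal R^{\rm corr}_\varepsilon$ each converge to a finite limit, and*
$$
\mathcal R^{\rm resp}_\varepsilon+\mathcal R^{\rm corr}_\varepsilon\longrightarrow d.\tag{4}
$$

The source deduces the next statement from its covariance formula. It is reproved here to show that the shorter route still reaches it.

**Corollary 2.3** (Flat tangents; Corollary 2.3 of the source). *Assume all the hypotheses of Theorem 2.2, including (A3), and let $\nu$ be a positive multiple of volume on a $d$-dimensional linear subspace $T$. Then $Jb_\varepsilon(x)$ tends to a projector with range $T$, which is orthogonal if $K$ is radial. In particular, $\mathcal R^{\rm resp}_\varepsilon\to d$ and $\mathcal R^{\rm corr}_\varepsilon\to0$.*

The exponent $d$ need not be supplied in advance.

**Corollary 2.4** (Arbitrary normalization). *Replace $\varepsilon^{-d}$ in (1) by $1/a(\varepsilon)$, where $a$ is any positive function, and assume (A1) and class K in this modified sense. Then the LID of $\mu$ at $x$ exists and is finite, and*
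$$\rho_\varepsilon(x)=\varepsilon^{-D}a(\varepsilon)\big(C+o(1)\big).$$
*The remaining assertions of Theorem 2.2 hold with $d$ equal to this LID.*

## 3 Comparison with the Original Proof

Two identities at finite width carry the new argument. The first is the mean value theorem for $P(\varepsilon)=\varepsilon^D\rho_\varepsilon(x)$ in logarithmic coordinates:
$$
\mathcal R^{\rm dens}_\xi=\log_2\frac{P(2\varepsilon)}{P(\varepsilon)}\quad\text{for some }\xi\in(\varepsilon,2\varepsilon).
$$
The second is the product rule:
$$
\rho_\varepsilon(x)\big(\mathcal R^{\rm resp}_\varepsilon+\mathcal R^{\rm corr}_\varepsilon\big)
=\operatorname{div}_y\big[\rho_\varepsilon(y)\,(b_\varepsilon(y)-x)\big]_{y=x}.
$$
The bracket on the right is a single integral against $\mu$, so no quotient has to be differentiated. Table 1 shows what these identities replace.

**Table 1:** The steps of the two proofs of Theorem 2.2.

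| Task | Source | This note |
|---|---|---|
| Show that the kernel integrals converge | Transfer the tail bound to the tangent measure, then truncate (its App. A.1) | The same truncation, with no transfer step |
| Identify the limit as $d$ | Prove an Euler identity: use homogeneity, differentiate in a dilation parameter, and remove a second, smooth cutoff by a gradient estimate (its Lemma A.2) | Mean value theorem |
| Treat response and correction | Construct the limiting posterior, apply the matrix quotient rule, extend $\nabla K/K$ across the zeros of $K$, form a covariance, and evaluate its trace by the Euler identity (its App. C) | Product rule and one subtraction |

The first row is routine in both proofs, and the savings come from the other two. The Euler identity $-\int z^\top\nabla K\,\mathrm d\nu=d\int K\,\mathrm d\nu$ is the key input to the original proof, whereas here it is a by-product. The source's longer route also describes the limiting posterior law, which is not part of the theorem.

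## 4 Conclusion

The hypotheses of the master theorem make both the normalized density and its logarithmic slope converge. These two facts fix the value of the slope, with no further information about the tangent measure. Response plus correction is a ratio of integrals with the same limiting numerator and denominator, so it requires no second computation.

## 5 Related Work

Tempczyk et al. (2022) prove $\log\rho_\varepsilon(x)=(d-D)\log\varepsilon+O(1)$ for Gaussian noise on a manifold. Kamkari et al. (2024) obtain the derivative limit on affine subspaces. Leung et al. (2025) extend it to smooth submanifolds by evaluating a numerator and a denominator separately. Under more smoothness, Seo et al. (2026) bound the bias uniformly by $O(\varepsilon^2)$, and Brosse & Dalalyan (2026) expand the smoothed density near boundaries and corners. These Gaussian results give finer information than Theorem 2.2 but do not cover class K. The theorem, its hypotheses, the rescaled integrals and the use of truncation all come from Anonymous (2026), whose proof is the only earlier one I know in this generality.

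The closest precedent for the mean value step is Tempczyk et al. (2025, Proposition C.1). They use l'Hôpital's rule to pass from the limit of $\log f(t)/\log t$ to that of $tf'(t)/f(t)$. Their statement does not assume that the second limit exists, and without that assumption the implication fails, as $f(t)=t^{-\alpha}(2+\sin\log t)$ shows. The proof below establishes existence first. The source itself writes a two-width slope as an average of density readouts (its Appendix J.1), but uses this in the opposite direction, to deduce consistency of LIDL from the master theorem.

The calculus behind that step is classical: if $tf'(t)/f(t)$ converges, then $f$ is regularly varying with that limit as its index (Bingham et al., 1987). The same fact underlies the treatment of LID by Houle (2017). The product-rule step is the manipulation familiar from the continuity equation in flow matching, where a density times a conditional mean is linear in the data law (Lipman et al., 2023). What this note adds is the observation that these two devices suffice for the master theorem.

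Arbitrary normalizations belong to the usual definition of a tangent measure (Preiss, 1987), and the link between unique tangents and dilation invariance is known (see Mattila, 2005). Corollary 2.4 is thus a modest extension, included to show how little the proof uses.

## A Proof of the Master Theorem

**Step 1: the limits exist.** Let $f$ be continuous with $0\le f\le W$, and put $\chi_R(z)=\min\{1,(R+1-\|z\|)_+\}$. Since $0\le\langle f\rangle_\varepsilon-\langle\chi_Rf\rangle_\varepsilon\le\tau(R)$, assumption (A1) gives
$$
\int\chi_Rf\,\mathrm d\nu\le\liminf_{\varepsilon\downarrow0}\langle f\rangle_\varepsilon\le\limsup_{\varepsilon\downarrow0}\langle f\rangle_\varepsilon\le\int\chi_Rf\,\mathrm d\nu+\tau(R).
$$
The right side is finite for large $R$. As $R\to\infty$, monotone convergence and (A2) give $\langle f\rangle_\varepsilon\to\int f\,\mathrm d\nu<\infty$. Taking positive and negative parts extends this to every continuous $f$ with $|f|\le W$.

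By (2), replacing $q_\varepsilon,s_\varepsilon,g_\varepsilon$ by $K,-z^\top\nabla K,\nabla K$ inside a bracket costs $o(1)$, even after multiplication by a coordinate of $z$. Hence, with the finite number $S=-\int z^\top\nabla K\,\mathrm d\nu$,
$$
\langle q_\varepsilon\rangle_\varepsilon\to C,\qquad
\langle s_\varepsilon\rangle_\varepsilon\to S,\qquad
-\langle z^\top g_\varepsilon\rangle_\varepsilon\to S,\tag{5}
$$
and the vectors $\langle zq_\varepsilon\rangle_\varepsilon$ and $\langle g_\varepsilon\rangle_\varepsilon$ have finite limits.

**Step 2: the mean value theorem identifies the density limit.** Put $P(\varepsilon)=\varepsilon^D\rho_\varepsilon(x)$. By (1) and (5),
$$
P(\varepsilon)=\varepsilon^d\langle q_\varepsilon\rangle_\varepsilon=\varepsilon^d\big(C+o(1)\big).\tag{6}
$$
This is the first assertion of (3), and it shows that $0<P(\varepsilon)<\infty$ for small $\varepsilon$. Definition 2.1(ii) allows differentiation under the $\mu$-integral, so $\varepsilon P'(\varepsilon)=\varepsilon^d\langle s_\varepsilon\rangle_\varepsilon$. Therefore
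$$
\mathcal R^{\rm dens}_\varepsilon=\frac{\mathrm d\log P}{\mathrm d\log\varepsilon}=\frac{\langle s_\varepsilon\rangle_\varepsilon}{\langle q_\varepsilon\rangle_\varepsilon}\longrightarrow\frac SC.
$$
By the mean value theorem in the variable $\log\varepsilon$, and then (6), there are points $\xi_\varepsilon\in(\varepsilon,2\varepsilon)$ with
$$
\mathcal R^{\rm dens}_{\xi_\varepsilon}=\log_2\frac{P(2\varepsilon)}{P(\varepsilon)}\longrightarrow d.
$$
Since $\xi_\varepsilon\to0$, the two limits agree. Thus $S/C=d$, which proves (3).

**Step 3: the product rule gives the reconstruction limit.** Assume (A3). For small $\varepsilon$ we have $\rho_\varepsilon(x)>0$, so $b_\varepsilon$ is differentiable at $x$. Take the divergence in $y$, at $y=x$, of
$$
\rho_\varepsilon(y)\big(b_\varepsilon(y)-x\big)=\int(u-x)\,Q_\varepsilon(y\mid u)\,\mu(\mathrm du).\tag{7}
$$
The left side gives $\rho_\varepsilon(x)(\mathcal R^{\rm resp}_\varepsilon+\mathcal R^{\rm corr}_\varepsilon)$. Since $u-x=-\varepsilon z$, the right side gives $-\varepsilon^{d-D}\langle z^\top g_\varepsilon\rangle_\varepsilon$. By (5) and (6),
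$$
\mathcal R^{\rm resp}_\varepsilon+\mathcal R^{\rm corr}_\varepsilon=\frac{-\langle z^\top g_\varepsilon\rangle_\varepsilon}{\langle q_\varepsilon\rangle_\varepsilon}\longrightarrow\frac SC=d.
$$
Finally, $\mathcal R^{\rm corr}_\varepsilon$ is the inner product of
$$
\frac{b_\varepsilon(x)-x}{\varepsilon}=-\frac{\langle zq_\varepsilon\rangle_\varepsilon}{\langle q_\varepsilon\rangle_\varepsilon}
\qquad\text{and}\qquad
\varepsilon\nabla\log\rho_\varepsilon(x)=\frac{\langle g_\varepsilon\rangle_\varepsilon}{\langle q_\varepsilon\rangle_\varepsilon}.
$$
Both vectors converge by Step 1. The correction therefore has a finite limit, and by subtraction so does the response. ∎

## B Consequences and Variants

Nothing in this appendix is used in Appendix A.

### B.1 Flat tangents

*Proof of Corollary 2.3.* Put $m_\varepsilon=\langle zq_\varepsilon\rangle_\varepsilon/\langle q_\varepsilon\rangle_\varepsilon$. By Step 1, $m_\varepsilon\to m=C^{-1}\int zK\,\mathrm d\nu\in T$. In (7), subtract the constant $b_\varepsilon(x)=x-\varepsilon m_\varepsilon$ in place of $x$, and take the Jacobian at $y=x$. Step 1 then gives
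$$
Jb_\varepsilon(x)=\frac{\langle(m_\varepsilon-z)\,g_\varepsilon^\top\rangle_\varepsilon}{\langle q_\varepsilon\rangle_\varepsilon}\longrightarrow A:=\frac1C\int(m-z)\,\nabla K(z)^\top\,\nu(\mathrm dz).
$$
The range of $A$ lies in $T$.

Fix $v\in T$ and let $F(z)=(m-z)K(z)$. Both $F$ and $\partial_vF$ are bounded by multiples of $W$, which is $\nu$-integrable by Step 1. Since $\nu$ is invariant under translations along $v$, Fubini's theorem yields
$$
0=\int\big[F(z+v)-F(z)\big]\,\mathrm d\nu=\int_0^1\!\!\int\partial_vF(z+tv)\,\mathrm d\nu\,\mathrm dt=\int\partial_vF\,\mathrm d\nu=C\,(Av-v).
$$
Hence $A$ is a projector onto $T$ and has trace $d$. The correction then tends to zero by (4). If $K$ is radial, then $\nabla K(z)\in T$ for $z\in T$, so $A$ vanishes on $T^\perp$. ∎

### B.2 Arbitrary normalization

*Proof of Corollary 2.4.* Step 1 is unchanged. We now have $P(\varepsilon)=a(\varepsilon)\langle q_\varepsilon\rangle_\varepsilon$ and $\varepsilon P'(\varepsilon)=a(\varepsilon)\langle s_\varepsilon\rangle_\varepsilon$. Neither identity involves a derivative of $a$. They give the density asymptotic and $\mathcal R^{\rm dens}_\varepsilon\to L:=S/C$.

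Because this limit exists and $\log\varepsilon\to-\infty$, l'Hôpital's rule gives $\log P(\varepsilon)/\log\varepsilon\to L$. As $P/a\to C$, also $\log a(\varepsilon)/\log\varepsilon\to L$. Choose $R$ with $\int\chi_R\,\mathrm d\nu>0$. Then
$$
\langle\chi_R\rangle_\varepsilon\le\frac{\mu\big(B(x,(R+1)\varepsilon)\big)}{a(\varepsilon)}\le\langle\chi_{R+1}\rangle_\varepsilon,\tag{8}
$$
and both bounds have positive finite limits. Taking logarithms shows that the LID exists and equals $L$. Under (A3), Step 3 applies with $a(\varepsilon)$ in place of $\varepsilon^d$. ∎

**An example beyond the original hypotheses.** Take $D=1$, $x=0$, additive Gaussian noise, and $\mu(\mathrm du)=\log(1/u)\,\mathrm du$ on $(0,1)$. The mass $\mu(B(0,r))=r(1+\log(1/r))$ is not comparable to any power of $r$. By (8), the original (A1) therefore fails for every $d$. With $a(\varepsilon)=\varepsilon\log(1/\varepsilon)$ and $\varepsilon<1/e$, however,
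$$
\langle f\rangle_\varepsilon=\int_0^{1/\varepsilon}f(-w)\Big(1-\frac{\log w}{\log(1/\varepsilon)}\Big)\,\mathrm dw.
$$
The weight tends to $1$ and is at most $1+|\log w|$. Dominated convergence gives the modified (A1) and (A2), with $\nu$ equal to Lebesgue measure on $(-\infty,0)$. The errors in (2) vanish for additive noise. Definition 2.1(ii) holds because the width derivative of the Gaussian is bounded in $u$, locally uniformly in $\varepsilon$. Corollary 2.4 now gives $\mathcal R^{\rm dens}_\varepsilon\to1$.

### B.3 Families with gaps in the noise width

Section 2 takes $Q_\varepsilon$ to be defined for all small $\varepsilon$. Suppose instead that it is given only on an open set of widths accumulating at $0$. The only affected step is the identification $S=dC$, and the same two-width comparison can be made on $\langle K\rangle_\varepsilon$, which does not involve $Q_\varepsilon$. Apply the fundamental theorem of calculus to $r\mapsto r^{-d}K((x-u)/r)$ and integrate against $\mu$:
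$$
\langle K\rangle_{2\varepsilon}-\langle K\rangle_\varepsilon=\int_\varepsilon^{2\varepsilon}\big\langle-z^\top\nabla K-d\,K\big\rangle_r\,\frac{\mathrm dr}{r}.
$$
Fubini's theorem applies because, by Step 1, $\langle W\rangle_r$ is bounded for small $r$. Letting $\varepsilon\downarrow0$ gives $0=(S-dC)\log2$, so Theorem 2.2 holds for such families as well.
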